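# Minimax Exponents for Supervised Learning with Euler's Elastica in Dimensions Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much statistical complexity is removed when the mean curvature of level sets is penalized in addition to total variation (TV). We work in dimension $d\ge3$, with a fixed, sufficiently large energy bound and inputs uniform on a cube inside the domain of the penalty. For every $p>1$, sets whose boundaries satisfy $\int(1+|H|^p)\le M$ have $L^1$ metric entropy $\varepsilon^{-\gamma+o(1)}$, where
$$\gamma=\max\{(d-1)/2,\ d-1-p\}.$$
No bound on topology, reach or area ratios is assumed. For Euler's elastica ($p=2$), the entropy exponent therefore equals that of $C^2$ boundaries exactly when $d\le5$. For bounded regression functions of bounded elastica energy, the minimax squared error is $n^{-2/(d+2)+o(1)}$ when $3\le d\le6$ and $n^{-1/(d-2)+o(1)}$ when $d\ge6$. The TV rate is $n^{-1/d}$, so in high dimensions the curvature term is worth exactly two dimensions. The upper bounds approximate boundaries by harmonic graphs. The lower bounds use almost minimal foams built from catenoids.

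**Keywords:** supervised learning, Euler's elastica, Willmore energy, metric entropy, minimax rates, minimal surfaces

## 1. Introduction

A regularizer is useful in supervised learning to the extent that functions of small penalty can be learned from few examples. Geometric regularizers measure the level sets of the target function. Varshney and Willsky (2010) penalized the area of the decision boundary. Lin et al. (2015) penalized the area and squared mean curvature of every level set, and asked whether the advantages of this elastica model in imaging survive in high dimensions.

Their theory leaves the effect of curvature open. Their consistency argument replaces the elastica ball by a TV ball and uses its covering numbers in the supremum norm. These numbers are infinite at small radii, as indicators of disjoint small balls show, so no rate follows.

The obstacle is geometric. For $d\ge3$, mean curvature is only the sum of the principal curvatures. A boundary of bounded energy may have many sheets, joined by catenoidal necks at almost no cost. Allard's (1972) regularity theorem requires density close to one. At higher multiplicity, Menne (2013) proved second order rectifiability, and a recent preprint gives almost everywhere regularity in the stationary case (OpenAI, 2026). These statements describe one surface near almost every point. Learning requires a uniform count of all admissible surfaces, and the count turns out to depend on how many sheets can accumulate.

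The contributions of this paper are:

1. **The entropy exponent of decision regions.** For $d\ge3$ and $p>1$ it is $\max\{(d-1)/2,d-1-p\}$, with a phase transition at $p=(d-1)/2$.
2. **The entropy exponent of the elastica ball in every $L^q$, $1\le q<\infty$.** The matching lower bound assumes $p<d-1$ or $d=3$. This covers, for all $d\ge3$, the range $1<p<3$ singled out by Lin et al.
3. **Minimax exponents under uniform design.** We obtain them for noiseless classification, for squared loss in the range of item 2, and for classification under a margin condition when $p\le(d-1)/2$.

Section 2 reviews the two penalties, and Section 3 states the results. Section 4 approximates sets of bounded energy, and Section 5 constructs the foams. Section 6 proves the main theorems, and Section 7 concludes.

## 2. Preliminaries

Throughout, $d\ge3$, $m=d-1$, $1<p<\infty$, $K=[0,1]^d$ and $\Omega=(-1,2)^d$. Constants in $\lesssim$ depend only on the dimension and on fixed exponents, unless stated otherwise. We fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$.

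### 2.1 Total Variation (TV)

For bounded functions of bounded variation, the minimax squared error is $n^{-1/d}$ up to logarithms. This is known on lattices (Sadhanala et al., 2016), in white noise (del Álamo et al., 2021) and for scattered data (Hu et al., 2022). By comparison, regions with uniformly $C^2$ boundaries have entropy exponent $m/2$ (Dudley, 1974) and estimation rate $n^{-2/(d+1)}$ (Korostelev and Tsybakov, 1993). We use the chain rule, slicing and Poincaré inequalities for BV functions as in Ambrosio et al. (2000).

### 2.2 Euler's Elastica (EE)

For $u\in C^\infty(\Omega)$, let
$$\mathcal E_p[u]=\int_{\{\nabla u\ne0\}}(1+|\kappa|^p)|\nabla u|\,dx,\qquad \kappa=\operatorname{div}\frac{\nabla u}{|\nabla u|}.$$
Other positive weights on the two terms change the energy by at most a constant factor. For its relaxation, see Ambrosio and Masnou (2003).

Call $E\subset\Omega$ *smooth* if $\Sigma=\partial E\cap\Omega$ is a smooth embedded hypersurface with $E$ on one side. Write $\mu$, $\nu$ and $H$ for its area measure, unit normal and sum of principal curvatures. Put $W(E)=\int(1+|H|^p)\,d\mu$. Sard's theorem and the coarea formula give
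$$\mathcal E_p[u]=\int W(\{u>t\})\,dt.\tag{1}$$

For smooth $f\ge0$, the first variation $\operatorname{div}[(I-\nu\otimes\nu)f\mu]$ is bounded by the measure $\tau_f=(f|H|+|\nabla f|)\mu$. The monotonicity formula (Simon, 1983, §17) gives, for concentric balls $B_t\subset B_s\Subset\Omega$,
$$t^{-m}(f\mu)(B_t)\le s^{-m}(f\mu)(B_s)+\int_t^s a^{-m}\tau_f(B_a)\,da.\tag{2}$$

## 3. The Framework

### 3.1 Problem Setup

We use two classes:

- $\mathcal S(M)$ is the closure in $L^1(K)$ of the indicators of smooth sets with $W(E)\le M$.
- $\mathcal F(M)$ is the closure in $L^1(K)$ of the smooth functions with $|u|\le1$ and $\mathcal E_p[u]\le M$.

As in Lin et al., the data occupy a region away from the boundary of the domain. Let $\mathcal N_q(\cdot,\varepsilon)$ denote covering numbers in $L^q(K)$.

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $K$, $|Y|\le1$ and $\mathbb E[Y\mid X]=u(X)$. In classification, $Y\in\{-1,1\}$. The minimax risk is the infimum over estimators of the largest expected error over the class.

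### 3.2 Main Results

Put $\gamma=\max\{m/2,m-p\}$. In both theorems $M\ge M_0(d,p)$ is fixed.

**Theorem 1 (Metric Entropy)** *As $\varepsilon\to0$:*

1. $\log\mathcal N_1(\mathcal S(M),\varepsilon)=\varepsilon^{-\gamma+o(1)}$.
2. *If $p<d-1$ or $d=3$, then for $1\le q<\infty$,*
$$\log\mathcal N_q(\mathcal F(M),\varepsilon)=\varepsilon^{-\max\{d,q\gamma\}+o(1)}.$$

**Theorem 2 (Minimax Rates)** *As $n\to\infty$:*

1. *For noiseless labels $Y=2\cdot1_E(X)-1$ with $1_E\in\mathcal S(M)$, the minimax misclassification probability is $n^{-1/(1+\gamma)+o(1)}$.*
2. *If $p<d-1$ or $d=3$, the minimax squared $L^2(K)$ error over $\mathcal F(M)$ is $n^{-2/(2+\max\{d,2\gamma\})+o(1)}$.*
3. *Let $p\le(d-1)/2$, $\alpha>0$ and $C_0\ge1$. Over those $u\in\mathcal F(M)$ with $\mathbb P(|u(X)|\le t)\le C_0t^\alpha$ for all $t>0$, the minimax excess classification risk is*
$$n^{-\frac{1+\alpha}{d+2+\alpha(d-p)}+o(1)}.$$

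The upper bounds in part 2 of both theorems hold for every $p>1$. Table 1 lists the exponents for $p=2$.

| Dimension | 3 | 4 | 5 | $d\ge6$ |
|---|---|---|---|---|
| Entropy exponent $\gamma$ | 1 | 3/2 | 2 | $d-3$ |
| EE rate, noiseless classification | 1/2 | 2/5 | 1/3 | $1/(d-2)$ |
| EE rate, squared loss | 2/5 | 1/3 | 2/7 | $1/(d-2)$ |
| TV rate, squared loss (known) | 1/3 | 1/4 | 1/5 | $1/d$ |

Table 1: Exponents for Euler's elastica. A rate entry $a$ means $n^{-a+o(1)}$.

## 4. Approximation by Harmonic Graphs

This section proves the following bound. Its dependence on $M$ is needed both in its own inductive proof and in passing from sets to functions.

**Proposition 3 (Uniform Upper Bound)** *For every $\gamma'>\gamma$ and $D>d$ there is $A_0$ such that*
$$\log\mathcal N_1(\mathcal S(M),\varepsilon)\le A_0M^D\varepsilon^{-\gamma'}\qquad(M\ge1,\ \varepsilon>0).$$

Decreasing $\gamma'$ and $D$ if necessary, we assume $\gamma'<m$ and choose $\beta$ with
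$$\max\{0,m-p\}<\beta<m-1,\qquad D\beta<d\gamma'.$$
Fix a smooth $E$ with $W(E)\le M$. Put $\omega=(1+|H|^p)\mu$ and $\lambda=\Lambda M$. The large constant $\Lambda$ is chosen last, and implicit constants do not depend on it.

### 4.1 Removing Concentrations

**Lemma 4 (Truncation)** *There are finitely many disjoint closed balls $B_i=B(x_i,\rho_i)$ and a function $\chi\in C_c^\infty(\Omega;[0,1])$ such that, with*
$$g=1+\sum_i\rho_i^{-1}1_{10B_i},\qquad \tau=(|H|+g)\,\mu|_{\{\chi>0\}},$$
*the following hold.*

1. *$\Lambda\sum\rho_i^\beta\le1$. For $t>\rho_i$, we have $\omega(B(x_i,t))\le\lambda t^\beta$ and $\mu(B(x_i,t))\lesssim\lambda t^m$.*
2. *$\chi=1$ on $[-\frac14,\frac54]^d\setminus\bigcup10B_i$. Also $|\nabla\chi|\lesssim g$ and $\int_\Omega g^2\lesssim1$.*
3. *$\mu(B(x,t)\cap\{\chi>0\})\lesssim\lambda t^m$ for all balls. Also $\tau(\Omega)\lesssim\lambda$ and $\iint|x-y|^{1-m}d\tau\,d\tau\lesssim\lambda^2$.*

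**Proof** For $x\in K'=[-\frac12,\frac32]^d$, let $\rho(x)$ be the largest $t\ge0$ with $\omega(B(x,t))\ge\lambda t^\beta$. Then $\rho(x)\le\Lambda^{-1/\beta}$. For $\rho(x)<t\le\frac14$, let $\Theta=\sup_{t\le s\le1/4}s^{-m}\mu(B(x,s))$. By (2), Hölder's inequality and $\beta>m-p$,
$$\Theta\lesssim M+\Theta^{1-1/p}\int_0^{1/4}(\lambda s^{\beta-m})^{1/p}ds\lesssim M+\Theta^{1-1/p}\lambda^{1/p}.$$
Hence $\mu(B(x,t))\lesssim\lambda t^m$ for all $t>\rho(x)$.

Since $\Sigma$ is smooth and $\beta<m$, the positive values of $\rho$ are bounded below. Vitali's lemma gives finitely many disjoint balls $B_i=B(x_i,\rho(x_i))$ with $\{\rho>0\}\subset\bigcup5B_i$. This proves part 1.

Set $\chi=\chi_0\prod_i\psi(|x-x_i|/(10\rho_i))$, where $\chi_0$ is a fixed cutoff supported in $K'$ and equal to one on $[-\frac14,\frac54]^d$. Balls $10B_i$ of comparable radii have bounded overlap. So at each point, any partial sum of the terms of $g$ is comparable to its largest term. Part 2 follows, since $\sum\rho_i^{d-2}\le\sum\rho_i^\beta$.

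On $\{\chi>0\}$ we have $\rho=0$, which gives the first claim of part 3 after recentering the ball. For $x$ in this set, Hölder's inequality gives
$$\int_{B(x,t)}(1+|H|)\,d\mu\lesssim\lambda t^{m-1+(\beta-m+p)/p}.$$
Thus this part of $\tau$ has mass $O(\lambda)$, and its potential for the kernel $|x-y|^{1-m}$ is $O(\lambda)$ on $\{\chi>0\}$.

The rest of $\tau$ is the sum of the measures $\tau_i=\rho_i^{-1}\mu|_{10B_i\cap\{\chi>0\}}$, of mass $O(\lambda\rho_i^{m-1})$. If $\chi(x)>0$, then
$$\sum_{j:\rho_j\ge\rho_i}\tau_j(B(x,t))\lesssim\lambda t^{m-1}\min\{1,t/\rho_i\}.$$
Indeed, the terms with $\rho_j>t$ have total density $O(1/\max\{t,\rho_i\})$. The other terms occur only for $t\ge\rho_i$, and contribute $O(t^{m-1-\beta}\omega(B(x,12t)))$.

Integrating in $t$, the double integral for $\sum\tau_i$ is at most $C\lambda^2\sum\rho_i^{m-1}\log(2/\rho_i)\lesssim\lambda^2$. ■

### 4.2 The Newtonian Potential of the Boundary

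Put $\mu_\chi=\chi\mu$, $S=\nu\otimes\nu\,\mu_\chi$ and $T=(\operatorname{tr}S)I-S$. Then $|\operatorname{div}T|\lesssim\tau$. Let $\phi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, and let $\phi_s=s^{-d}\phi(\cdot/s)$. Note that
$$|\nabla\phi_s|\le\phi_s/s,\qquad\phi_s\le2^d\phi_{2s}.\tag{3}$$
For a symmetric matrix $P$ write $\sigma_2(P)=(\operatorname{tr}P)^2-|P|^2$. Then
$$\sigma_2(S*\phi_s)(x)=\iint\phi_s(x-y)\phi_s(x-\tilde y)\,|\nu(y)\wedge\nu(\tilde y)|^2\,d\mu_\chi\,d\mu_\chi\ge0.$$
The next lemma gains integrability from positivity and a divergence constraint, a principle also used by Serre (2018).

**Lemma 5 (Potential Estimate)** *Let $\mathbf v=\nabla\Delta^{-1}\mu_\chi$. Then $D\mathbf v=S+G$ with $G\in L^2(\mathbb R^d)$, and for every $s>0$,*
$$\int|G|^2+\int\sigma_2(S*\phi_s)\lesssim\lambda^2.$$

**Proof** Define $G=D\mathbf v-S$ as a distribution, and let a subscript $s$ denote convolution with $\phi_s$. Since $\mathbf v_s$ is a gradient, $\int|D\mathbf v_s|^2=\int(\operatorname{tr}S_s)^2$. Expanding $|G_s|^2$ gives
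$$\int|G_s|^2+\int\sigma_2(S_s)=2\int D\mathbf v_s:T_s=-2\int\mathbf v_s\cdot\operatorname{div}T_s.\tag{4}$$
The matrix $S_s$ is nonnegative and $\mathbf v_s$ vanishes at infinity. Integration along the ray in a unit direction $a$ therefore gives
$$\mathbf v_s(x)\cdot a\le\int_0^\infty|G_s|(x+ta)\,dt.$$
Averaging positive parts over $a$ yields $|\mathbf v_s|\lesssim|x|^{1-d}*|G_s|$. Since $|x|^{1-d}*|x|^{1-d}=c|x|^{1-m}$, Lemma 4 bounds the right side of (4) by
$$C\|G_s\|_2\,\big\||x|^{1-d}*\tau\big\|_2\lesssim\lambda\|G_s\|_2.$$
So both terms on the left of (4) are $O(\lambda^2)$. Letting $s\to0$ bounds $G$. ■

### 4.3 An Approximate Normal Field

Divide $K$ into cubes $Q$ of small side $r=2^{-J}$ and center $x_Q$. Put $B_Q=B(x_Q,5dr)$. Call $Q$ *good* if $B_Q$ meets no ball $10B_i$ with $\rho_i>r$. For good $Q$,
$$1_{\{\chi<1\}}\le rg\quad\text{on }B_Q.\tag{5}$$
Given a unit vector $e$, let $z$ be the coordinate along $e$. A prime denotes the component orthogonal to $e$.

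**Lemma 6 (Normal Field)** *There are functions $f_0,f_1\ge g$ with $\int_\Omega f_0^2+\int f_1\,d\mu_\chi\lesssim J^3\lambda^2$ and the following property. Each good $Q$ has a unit vector $e$ and a smooth field $\mathbf N$ on $B_Q$ such that $|\mathbf N|\le1$, $|\nabla\mathbf N|\lesssim f_0$, and on $\Sigma\cap B_Q$,*
$$|\nu\cdot\partial_z\mathbf N-\nu_z\operatorname{div}\mathbf N|+r^{-1}\big(|\nu_z\mathbf N'-\nu'|+|\nu'|^2\big)\lesssim f_1.\tag{6}$$

**Proof** If $\mu_\chi=0$, take $\mathbf N=0$ and use (5). Otherwise we proceed in three steps.

**A. Directions at each scale.** For $-1\le j\le J$, put $s_j=2^{-j}r$ and $S_j=S*\phi_{s_j}$. Let $\mathbf n_j(x)$ be a top unit eigenvector of $S_j(x)$. For $j\ge0$, define the density and tilt parameters
$$\theta_j=s_j\operatorname{tr}S_j,\qquad b_j=s_j\,\sigma_2(S_{j-1})^{1/2},\qquad t_j=b_j/\theta_j.$$
Lemma 5 gives $\int b_j^2\lesssim\lambda^2s_j^2$. By (3), each of $\theta_j,b_j^2,t_j^2$ has gradient at most $C/s_j$ times itself.

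For a nonnegative matrix $P\ne0$, the sum of the eigenvalues other than the largest is at most $\sigma_2(P)/\operatorname{tr}P$. With (3), this shows that for $i\in\{j-1,j\}$ and $|x-y|\lesssim s_j$,
$$\int|\nu\wedge\mathbf n_i(y)|^2\phi_{s_j}(x-\cdot)\,d\mu_\chi\lesssim t_j^2(x)\operatorname{tr}S_j(x).\tag{7}$$
In particular, any two such directions agree up to sign within $O(t_j(x))$.

Where $t_j$ is small, the top eigenvalue is simple, and
$$|\nabla\mathbf n_j|\lesssim\frac{t_j}{s_j},\qquad|\operatorname{div}\mathbf n_j|\lesssim\frac{t_j^2}{s_j}+\frac{\tau*\phi_{s_j}}{\operatorname{tr}S_j}.\tag{8}$$
To verify this, write $P=S_j$ in its eigenbasis at the given point, with $e_1=\mathbf n_j$. Then
$$\partial_k\mathbf n_j=\sum_{a\ge2}\frac{\partial_kP_{a1}}{P_{11}-P_{aa}}\,e_a.$$
For $a\ge2$, (3), (7) and Cauchy–Schwarz give
$$s_j|\nabla P_{a1}|\lesssim t_j\operatorname{tr}P,\qquad P_{aa}+s_j|\nabla P_{aa}|\lesssim t_j^2\operatorname{tr}P.$$
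This proves the first bound in (8). For the second, replace the denominators by $P_{11}$, at a cost $O(t_j^3/s_j)$, and use
$$\sum_{a\ge2}\partial_aP_{a1}=\sum_{a\ge2}\partial_1P_{aa}-(\operatorname{div}T*\phi_{s_j})_1.$$

**B. Stopping.** For small dimensional constants $c_0,c_1$, set
$$\varphi_j=\psi(\theta_j/c_0)\big(1-\psi(J^2t_j^2/c_1)\big),\qquad\xi_j=\varphi_0\cdots\varphi_j,$$
$$U_j=\{\theta_j\ge c_0/2\},\qquad Z_j=\{\varphi_j<1,\ \chi\ge\tfrac12\}.$$
On a cube of side $s_j$ meeting $U_j$, we have $\theta_j\gtrsim1$, and the mass of $\mu_\chi$ is $O(\theta_js_j^m)$. Summing (7) over a grid of such cubes gives
$$\int_{U_j}(t_j^2+|\nu\wedge\mathbf n_j|^2)\,d\mu_\chi\lesssim s_j^{-1}\int b_j^2\lesssim\lambda^2s_j.\tag{9}$$
Summing over all grid cubes also gives $\int(\tau*\phi_{s_j})/\operatorname{tr}S_j\,d\mu_\chi\lesssim\tau(\Omega)\lesssim\lambda$.

Letting $t\to0$ in (2), we obtain for $y\in\Sigma$ with $\chi(y)>0$
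$$\chi(y)\lesssim\theta_j(y)+\int_{B(y,s_j)}|y-x|^{1-m}d\tau(x).$$
For small $c_0$, the last integral is therefore bounded below on $\Sigma\cap\{\chi\ge\frac12,\theta_j<c_0\}$. Its $\mu_\chi$-integral is $O(\lambda^2s_j)$ by Lemma 4. Together with (9), this yields $\mu_\chi(Z_j)\lesssim J^2\lambda^2s_j$.

Thus the following functions have the required integrals:
$$f_0=g+\sum_{j=0}^J\frac{b_j}{s_j},$$
$$f_1=g+\sum_{j=0}^J\frac{1_{Z_j}}{s_j}+\sum_{j\in\{0,J\}}1_{U_j}\frac{t_j^2+|\nu\wedge\mathbf n_j|^2}{s_j}+\frac{\tau*\phi_{s_J}}{\operatorname{tr}S_J}.$$

**C. The field.** Take $e=\mathbf n_{-1}(x_Q)$, and on $B_Q$ replace $\mathbf n_{-1}$ by the constant $e$. Where $\xi_j>0$, we have $\sum_{i\le j}t_i\le2\sqrt{c_1}$. By (7), we can orient $\mathbf n_j$ there so that $\mathbf n_j\cdot e>\frac12$, and then $|\mathbf n_j-\mathbf n_{j-1}|\lesssim t_j$. Define
$$\mathbf N=\psi(\chi)\mathbf N_0,\qquad\mathbf N_0=e+\sum_{j=0}^J\xi_j(\mathbf n_j-\mathbf n_{j-1}).$$
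The field $\mathbf N_0$ is a convex combination of unit vectors. Since $|\nabla\xi_j|\lesssim1/s_j$, and $t_j\lesssim b_j$ on $U_j$, we get $|\nabla\mathbf N|\lesssim f_0$. Moreover,
$$\nabla\mathbf N_0=\sum_j(\mathbf n_j-\mathbf n_{j-1})\otimes\nabla\xi_j+\sum_{j<J}(\xi_j-\xi_{j+1})\nabla\mathbf n_j+\xi_J\nabla\mathbf n_J.$$
On $\{\chi\ge\frac12\}$, both sums are $O(\sum_j1_{Z_j}/s_j)$. For the last term use (8) and
$$|\nu\cdot\partial_z\mathbf n_J|\le|\nu\wedge\mathbf n_J|\,|\nabla\mathbf n_J|,$$
which holds because $\mathbf n_J$ has unit length. This bounds the first term of (6).

The other terms of (6) are $O(1/r)$, which suffices on $\{\chi<1\}\cup\bigcup Z_j$ by (5). Elsewhere $\mathbf N=\mathbf n_J$, and
$$|\nu'|^2\lesssim|\nu\wedge\mathbf n_0|^2+t_0^2,\qquad|\nu_z\mathbf n_J'-\nu'|\lesssim|\nu\wedge\mathbf n_J|+|\nu'|^2.$$
Finally $s_J=r^2$, so $|\nu\wedge\mathbf n_J|\le r(1+|\nu\wedge\mathbf n_J|^2/s_J)\le rf_1$. ■

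### 4.4 Separating the Sheets

Harmonic approximation of minimal surfaces goes back to De Giorgi and Allard. Here we need it for each sheet separately, with constants independent of the number of sheets. We label the sheets by $\mathbf v\cdot e$, which increases by almost one across every nearly horizontal sheet.

For good $Q$, put
$$A_Q=r^{1-m}\Big(\int_{B_Q}(|G|^2+f_0^2)+\int_{B_Q}f_1\,d\mu_\chi\Big),\qquad\Theta_Q=r^{-m}\mu_\chi(B_Q).$$
Use coordinates $(x',z)$ centered at $x_Q$, with unit of length $dr$. Let $\mathcal C_a=\{|x'|<a,|z|<a\}$, so that $Q\subset\mathcal C_{1/2}$ and $\mathcal C_3\subset B_Q$.

**Lemma 7 (Harmonic Sheets)** *There are $\iota\in\{0,1\}$ and at most $C\Theta_Q$ harmonic functions $h_k$ on $\{|x'|<2\}$, bounded by $C$, such that*
$$1_E(x',z)\equiv\iota+\#\{k:z>h_k(x')\}\pmod2$$
*on $\mathcal C_1$, outside a set of rescaled volume $O(A_Q)$.*

**Proof** We may assume that $A=A_Q$ is smaller than a dimensional constant. We work in $\mathcal C_3$. By (5) and Lemma 6, after rescaling,
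$$|\{\chi<1\}|+\int\big(|G|^2+|\nabla\mathbf N|^2+|\nabla\chi|^2\big)\lesssim A,$$
$$\int\big(|\nu\cdot\partial_z\mathbf N-\nu_z\operatorname{div}\mathbf N|+|\nu_z\mathbf N'-\nu'|+|\nu'|^2+1-\chi\big)\,d\mu_\chi\lesssim A.\tag{10}$$

**A. Integer labels.** By Lemma 5, $w=\mathbf v\cdot e$ is a BV function with
$$Dw=\nu_z\nu\,\mu_\chi+Ge\,dx.\tag{11}$$
Consider $\zeta=\chi(1-2\cdot1_E)\exp(i\pi w)$. Its jump across $\Sigma$ has size
$$\chi\,|1+\exp(i\pi\chi\nu_z)|\lesssim\chi(1-\chi+|\nu'|^2).$$
The rest of $D\zeta$ is a function bounded by $|\nabla\chi|+\pi|G|$.

Let $\bar\zeta$ be the mean of $\zeta$. The pointwise Poincaré inequality
$$|\zeta(x)-\bar\zeta|\lesssim\int|x-y|^{1-d}\,d|D\zeta|(y)$$
bounds $|\zeta-\bar\zeta|$ by a function of $L^1$ norm $O(A)$ plus one of $L^2$ norm $O(\sqrt A)$. So outside a set $\mathcal X$ of volume $O(A)$, we have $\chi=1$ and $|\zeta-\bar\zeta|\le\frac1{100}$.

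Subtract a suitable constant from $w$. Then at every $x\notin\mathcal X$, the value $w(x)$ is within $\frac1{10}$ of an integer $k^*(x)$, which is odd exactly when $x\in E$.

Take a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. For $k\in\mathbb Z$ put $V_k=\Psi(w-k)$. Off $\mathcal X$ we have $V_k=1_{\{k^*>k\}}$. The chain rule gives
$$DV_k=a_k\nu\mu+c_k\,Ge\,dx,\qquad\sum_k|a_k|\lesssim\chi,\qquad\sum_k|c_k|\lesssim1_{\mathcal X}.\tag{12}$$

**B. Heights.** Choose an even $\vartheta\in C_c^\infty((-3,3);[0,1])$ equal to one on $[-2,2]$. Define
$$F_k(x')=\int_0^\infty\vartheta\,dz-\int V_k(x',z)\vartheta(z)\,dz.$$
Except for a set of $x'$ of measure $O(A)$, we have $\int|G(x',z)|\,dz\le\frac1{10}$. On almost every such vertical line, (11) shows that $w$ never decreases by more than $\frac1{10}$.

Let $(x',z)\in\mathcal C_1\setminus\mathcal X$ lie on such a line. If $k^*>k$ there, then $V_k=1$ above the point, so $F_k(x')\le z$. If $k^*\le k$, then $V_k=0$ below the point, so $F_k(x')\ge z$. Hence, outside volume $O(A)$ in $\mathcal C_1$,
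$$k^*(x',z)>k\iff z>F_k(x')\quad\text{for all }k.\tag{13}$$

**C. The heights are almost harmonic.** For $\eta\in C_c^\infty(\{|x'|<3\})$, the field
$$\partial_z(\eta\vartheta\mathbf N)-e\operatorname{div}(\eta\vartheta\mathbf N)$$
is compactly supported and divergence free. Its integral against $DV_k$ vanishes. Therefore
$$\begin{aligned}\langle\Delta F_k,\eta\rangle={}&\int\vartheta\,\nabla\eta\cdot(D'V_k-\mathbf N'D_zV_k)\\&+\int\eta\vartheta\,(\partial_z\mathbf N-e\operatorname{div}\mathbf N)\cdot DV_k+\int\eta\,(\partial_z\vartheta)\,\mathbf N'\cdot D'V_k.\end{aligned}$$
Insert (12). The surface terms are controlled by (10), using $|\mathbf N'\cdot\nu'|\lesssim|\nu'|^2+|\nu_z\mathbf N'-\nu'|$. The volume terms are controlled by $\int_{\mathcal X}|G|(1+|\nabla\mathbf N|)\lesssim A$.

Thus $\Delta F_k$ is a measure plus the divergence of a vector measure, and their masses, summed over $k$, are $O(A)$. Subtracting their Newtonian potentials gives harmonic functions $h_k$ on $\{|x'|<3\}$ with
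$$\sum_k\|F_k-h_k\|_1\lesssim A.$$
Since $|F_k|\le3$, the $h_k$ are uniformly bounded on $\{|x'|<2\}$. Replacing $F_k$ by $h_k$ in (13) adds volume $O(A)$ to the exceptional set.

**D. Counting.** The indicator of $\{z>h_k\}$ is constant on $\mathcal C_1$ unless $|h_k(x_0')|<1$ for some $|x_0'|<1$. In that case, the mean value property shows that the mean of $F_k$ over $B(x_0',1)$ lies in $(-\frac32,\frac32)$. So $\int V_k$ and $\int(1-V_k)$ are both bounded below.

Since $V_k\in\{0,1\}$ off the small set $\mathcal X$, the Poincaré inequality gives $|DV_k|(\mathcal C_3)\gtrsim1$. By (12), there are $O(\Theta_Q+A)$ such indices. As $A$ is small and the count is an integer, it is $O(\Theta_Q)$. Keep these indices and absorb the others into $\iota$. ■

### 4.5 Encoding and Induction on Scales

**Proof of Proposition 3** One ball suffices for $\varepsilon\ge1$. Assume the bound for all $M$ and all accuracies at least $2\varepsilon$. We describe a smooth $E$ to accuracy $\varepsilon$ by a binary code.

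**A. Good cubes.** By Lemmas 5–7, the total error on good cubes is
$$O\Big(r^d\sum_QA_Q\Big)=O(J^3\lambda^2r^2),$$
and the total number of graphs is $O(\lambda r^{-m})$.

For each graph, record its cube, and record its frame and height function to precision $r^2$. This takes $J^{O(1)}$ bits, because the harmonic polynomial expansion converges geometrically on $\{|x'|\le1\}$. The total rounding error is $O(\lambda r^3)$. Also record $\iota$ for these cubes.

On cubes with no graph, use the majority value of $1_E$. By the relative isoperimetric inequality, only $O(Mr^{-m})$ pairs of adjacent cubes have different majority values. Listing those pairs and one initial value determines all majority values.

Choose the largest admissible $r$ for which these error bounds total at most $\varepsilon/2$. The number of bits is at most
$$C\lambda^d\varepsilon^{-m/2}\log^C(2\lambda/\varepsilon)\lesssim\Lambda^DM^D\varepsilon^{-\gamma'}.\tag{14}$$

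**B. The other cubes.** For each $i$ with $\rho_i>r$, the cubes spoiled by $B_i$ are covered by $O(1)$ dyadic cubes $P\subset K$ of side $\ell_P\in[\rho_i,2\rho_i)$. There are $O(r^{-\beta})$ such cubes, so listing them costs no more than (14). We have $\Lambda\sum_P\ell_P^\beta\lesssim1$.

Rescale $P$ to $K$, so that the interior of $3P$ becomes $\Omega$. By Lemma 4, the rescaled set has energy at most
$$\ell_P^{-m}\mu(3P)+\ell_P^{p-m}\omega(3P)\lesssim\lambda.$$
Encode it to accuracy $\varepsilon_P=c\,\varepsilon\Lambda\ell_P^{\beta-d}$. For small $c$, the total error $\sum\ell_P^d\varepsilon_P$ is at most $\varepsilon/2$. For large $\Lambda$ we have $\varepsilon_P\ge2\varepsilon$, so the induction hypothesis applies. The logarithm of the number of choices is at most
$$\begin{aligned}CA_0\sum_P\lambda^D\varepsilon_P^{-\gamma'}&\le CA_0M^D\varepsilon^{-\gamma'}\sum_P(\Lambda\ell_P^\beta)^{D-\gamma'}\ell_P^{d\gamma'-D\beta}\\&\le CA_0M^D\varepsilon^{-\gamma'}\Lambda^{-(d\gamma'-D\beta)/\beta},\end{aligned}$$
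where we used $D-\gamma'\ge1$.

Choose $\Lambda$ so that this is at most $\frac12A_0M^D\varepsilon^{-\gamma'}$. Then choose $A_0$ to absorb (14). The resulting finite cover by closed balls also covers the closure $\mathcal S(M)$. ■

## 5. Catenoid Foams

An *$(N,v)$-family* consists of the $2^N$ sets obtained from one set by taking its symmetric difference with any union of $N$ fixed disjoint subsets of $K$, each of volume $v$.

We build such families from planes and catenoids balanced along spheres. Colding and Minicozzi (2026) use weighted planes and catenoids meeting along circles for a different purpose, to obtain fast area growth. Our configuration has an independent binary choice in every cell, and it closes up inside a small ball.

**Proposition 8 (Foams)** *Let $L$ be a large integer.*

1. *Suppose $p<m$ and $0<R\le1$. There is an $(N,v)$-family with $N\asymp L^d$ and $Nv\asymp R^d$ whose members are $L^1$ limits of smooth sets of energy $O(R^{m-p}L\log L)$. These sets lie compactly inside the ball of radius $R/4$ about the center of $K$.*
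2. *If $d=3$, the same holds for every $p$ with $R=1$, without the containment. The energy bound holds on a neighborhood of $\overline\Omega$.*

**Proof** **A. Two interchangeable blocks.** The catenoid in $\mathbb R^m\times\mathbb R$ is $|x'|=f(z)$, where $f$ is even and strictly convex, $f(0)=1$, and $f^{m-1}=(1+\dot f^2)^{1/2}$. The ratio $\dot f/(1+\dot f^2)^{1/2}$ increases from $0$ to $1$. For $j=1,2$, let $z_j$ be the height at which it equals $j/3$.

A *bead of type $j$* is the tube with profile $f(\min\{z,2z_j-z\})$ on $[0,2z_j]$. It begins and ends at a neck of radius one. At its corner, the outgoing unit tangents in the $(|x'|,z)$ half-plane are $(-j/3,\pm\sqrt{1-j^2/9})$.

A *block* consists of one bead of each type, in either order. The two orders have the same height and end data, but enclose different solids. Their possible corner heights are
$$z_1<z_2<2z_1+z_2<2z_2+z_1.$$
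Place a horizontal hyperplane at each of these four heights, and assign weights as follows.

- The tube has weight 3.
- Each hyperplane has weight 4 outside the tube.
- Inside the tube, a hyperplane has weight $4-2j$ if it meets a corner of type $j$, and weight 4 otherwise.

At a corner, the weighted tangents sum to zero, since $4-(4-2j)-6(j/3)=0$. They also balance at the transversal crossings. Repeated according to weight, they are the unit edges of one of three convex polygons: a trapezoid with sides $4,3,2,3$, a triangle with sides $4,3,3$, or a parallelogram with sides $4,3,4,3$.

The weight outside the tube does not depend on the order of the beads. So we can stack blocks into columns and let many disjoint columns share the same hyperplanes. Put $\asymp L^m$ columns on a fixed lattice, within distance $O(L)$ of the origin. Each has blocks indexed by $|i|\le L$, whose orders are chosen independently.

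**B. Closing the columns.** Assume $p<m$. Continue each column in both directions by blocks of a fixed order, scaled about the column's axis by $\delta_i=e^{-(|i|-L)/L}$. Stop when $\delta_i^{m-p}\le L^{1-p}$, and attach a fixed smooth cap at that scale. There are $O(L\log L)$ blocks, of total height $O(L)$, and all columns still use the same hyperplanes.

Consecutive scales differ by a factor $1+O(1/L)$. Interpolate between the two catenoid profiles near their common neck, away from all junctions. This produces $|H|\lesssim1/(L\delta_i)$ on area $O(\delta_i^m)$. Each column, including its caps, has area $O(L)$ and
$$\int|H|^p\lesssim L^{-p}\sum_{|i|\ge L}\delta_i^{m-p}+L^{1-p}\lesssim L^{1-p}.$$

**C. Closing the hyperplanes.** Take a fixed smooth convex body with a flat upper face. Dilate it by $CL$ and place it below the columns, so that all columns lie over that face. Replace each hyperplane by the outer parallel hypersurface of the body that agrees with it over the face.

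These $O(L\log L)$ closed hypersurfaces are disjoint. Each has area $O(L^m)$ and curvature $O(1/L)$. The whole configuration now has diameter $O(L)$, weighted area $O(L^d\log L)$, and weighted $\int|H|^p=O(L^{d-p}\log L)$.

**D. Scaling and smoothing.** Dilate by $cR/L$. The weighted energy becomes $O((R^m+R^{m-p})L\log L)$. The sheets of odd weight bound the solid columns, which form the required family. Lemma 9 in Appendix A supplies the smooth approximations.

For part 2, cap the columns without tapering and close the hyperplanes as before. Dilate by $C/L$, so that a neighborhood of $\overline\Omega$ lies in the region built in step A. All sheets there are minimal, with total area $O(L)$. Vary only the blocks inside $K$, and apply Lemma 9. ■

## 6. Proofs of the Main Results

In this section, constants may also depend on $M$ and $C_0$.

### 6.1 Metric Entropy

**Proof of Theorem 1** **A. Upper bounds.** Proposition 3 covers sets. Let $u$ be smooth with $|u|\le1$ and $\mathcal E_p[u]\le M$, and put $k_*=\lceil\log_2(1/\varepsilon)\rceil$. For $a\in(0,\frac12)$, take the binary expansion
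$$\frac{u+1}4+a=\sum_{k\ge1}2^{-k}1_{E_k}.$$
For almost every $a$, all the $E_k$ are smooth. The boundary of $E_k$ consists of at most $2^k$ level sets, so (1) gives $\int W(E_k)\,da\lesssim2^kM$. Choose $a$ such that $W(E_k)\lesssim k_*2^kM$ for all $k\le k_*$.

Encode $a$ to accuracy $\varepsilon$, and encode each such $E_k$ to $L^1$ accuracy $(2^k\varepsilon)^q$. The resulting $L^q$ error is $O(k_*\varepsilon)$. By Proposition 3, the number of bits is at most
$$C\sum_{k\le k_*}(k_*2^k)^D(2^k\varepsilon)^{-q\gamma'}\lesssim k_*^{D+1}\varepsilon^{-\max\{D,q\gamma'\}}.$$
Now let $D\downarrow d$ and $\gamma'\downarrow\gamma$.

**B. Lower bounds.** By the Varshamov–Gilbert bound, an $(N,v)$-family contains $e^{cN}$ members at mutual $L^1$ distance at least $cNv$. We use three families.

- (a) Add independent smooth bumps of width $t$ and height $t^2$ to a half-space. The energy is bounded, $N\asymp t^{-m}$ and $Nv\asymp t^2$.
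- (b) For $p<m$, use Proposition 8 with $R^{m-p}L\log L=1$. The energy is bounded and $N=(Nv)^{-(m-p)+o(1)}$.
- (c) For $p<m$ or $d=3$, use Proposition 8 with $R=1$. The energy is $O(L\log L)$, $N\asymp L^d$ and $Nv\asymp1$.

Families (a) and (b) prove part 1.

To pass to functions, compose the signed distance to a smooth boundary with a steep smooth step. By (1), the energy is asymptotically bounded by the step height times the energy of the boundary in $\overline\Omega$. Hence, for large $M_0$, the functions
$$u=a(2\cdot1_E-1)\tag{15}$$
belong to $\mathcal F(M)$, with $a=1$ in (a) and (b), and $a=1/(L\log L)$ in (c). The selected members are separated by $ca(Nv)^{1/q}$ in $L^q$. This gives the exponents $q\gamma$ and $d$. ■

### 6.2 Minimax Rates

We use two standard facts.

First, consider a finite class $\mathcal G$ with bounded excess losses $\ell_g$ satisfying $\mathbb E\ell_g^2\lesssim(\mathbb E\ell_g)^b$, where $0<b\le1$. By Bernstein's inequality, empirical risk minimization has expected excess risk at most
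$$C\min_{g\in\mathcal G}\mathbb E\ell_g+C\Big(\frac{1+\log|\mathcal G|}n\Big)^{1/(2-b)}.\tag{16}$$
One may take $b=1$ for squared loss and for noiseless classification, and $b=\alpha/(1+\alpha)$ under the margin condition (Boucheron et al., 2005, Section 5).

Second, suppose $Y\in\{-1,1\}$ and the sign of $u$ can be flipped independently on $N$ disjoint sets of volume $v$, on which $|u|=a$. If $na^2v$ is at most a small constant, Assouad's lemma gives squared risk at least $ca^2Nv$ and excess classification risk at least $caNv$ (Tsybakov, 2009, Chapter 2).

**Proof of Theorem 2** **A. Parts 1 and 2.** Apply (16) to the nets of Theorem 1. The risks are at most constant multiples of
$$\varepsilon+\frac{\varepsilon^{-\gamma-o(1)}}n\qquad\text{and}\qquad\varepsilon^2+\frac{\varepsilon^{-\max\{d,2\gamma\}-o(1)}}n.$$
Optimizing over $\varepsilon$ gives the upper bounds.

For the lower bounds use (15). In the better of families (a) and (b), we have $v=(Nv)^{1+\gamma+o(1)}$. Taking $nv$ comparable to a small constant gives $n^{-1/(1+\gamma)+o(1)}$ for both losses. Family (c), with $L=n^{1/(d+2)+o(1)}$, gives squared risk at least $n^{-2/(d+2)+o(1)}$.

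**B. Part 3.** Here $\gamma=m-p$. For small $a$, take $q=d/\gamma>1$ and $\varepsilon=a^{1+\alpha/q}$. If $\|g-u\|_q\le\varepsilon$, the excess risk of $\operatorname{sign}g$ is at most
$$C_0a^{1+\alpha}+a^{1-q}\varepsilon^q\lesssim a^{1+\alpha}.$$
Theorem 1 provides a net with $\log|\mathcal G|\le a^{-d-\alpha\gamma-o(1)}$. The two terms of (16) balance when
$$n^{-1}=a^{d+2+\alpha(d-p)+o(1)},\tag{17}$$
which proves the upper bound.

For the lower bound, apply Proposition 8 with $R=a^{\alpha/d}$ and $aR^{m-p}L\log L\asymp1$. Let $B$ be the ball containing the foam. The functions
$$u=-1+(1-a)1_B+2a1_E$$
belong to $\mathcal F(M)$, by smoothing the two disjoint boundaries separately. They satisfy the margin condition because $|B|\le a^\alpha$.

Since $v\asymp(R/L)^d$, choosing $na^2v$ comparable to a small constant again gives (17). Assouad's lemma then gives excess risk at least $caR^d=ca^{1+\alpha}$. ■

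## 7. Conclusion

In the setting of Section 3, Euler's elastica strictly improves the TV exponent for squared loss in every dimension $d\ge3$. From dimension six on, the improvement consists of replacing $d$ by $d-2$. It cannot be larger, because a small foam stores many independent choices at little curvature cost.

Three questions remain. We have not determined the subpolynomial factors. The lower bound with exponent $d$ for functions is not proved when $p\ge d-1\ge3$. Our estimators search finite nets, and we do not know whether an efficient method, such as the radial basis solvers of Lin et al., attains the same rates.

## Appendix A: Smoothing the Junctions

We use Karcher's (1988) saddle towers in the following form (Pérez and Traizet, 2007; Mazet et al., 2007).

Let $u_1,\dots,u_{2k}$ be the unit edge vectors of a convex polygon with nonempty interior. Consecutive edges may be parallel. Assume the polygon is not a parallelogram with two sides of length one. Then there is a properly embedded minimal surface $\mathcal T\subset\mathbb R^2\times\mathbb R$ with these properties:

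- It is symmetric in the planes $t\in\mathbb Z$ and meets them orthogonally.
- Outside a vertical cylinder it consists of $2k$ disjoint wings. These are graphs over the vertical half-planes in the directions $u_i$, of functions converging exponentially to constants, with all derivatives.

All three polygons of Section 5 qualify. Replacing intersections by such towers is a familiar step in gluing constructions (Kapouleas, 1997). We need only an approximate version.

**Lemma 9 (Smoothing)** *Assume $p<m$ or $d=3$. Take one of the compact weighted configurations of Section 5, and let $E$ be the union of its solid columns. There are smooth bounded sets converging to $E$ in $L^1$ whose energy in any open set $U$ has upper limit at most the weighted energy of the sheets in $\overline U$.*

**Proof** Constants may depend on the configuration. Near a junction $\Gamma$, a $(d-2)$-sphere of radius $\varrho$, use coordinates $(y,s)\in\mathbb R^2\times\Gamma$. The Euclidean metric is
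$$|dy|^2+(1+y_1/\varrho)^2g_\Gamma,$$
and the sheets correspond to arcs issuing from $y=0$.

**A. Straightening.** Use a cutoff to replace each arc by its tangent ray in $|y|\le\delta$. Curvatures stay bounded, so the energy changes by $O(\delta)$.

**B. Inserting a tower.** Let $t(s)$ be the geodesic distance from a pole of $\Gamma$. Take $\sigma\ll\delta$ with $\pi\varrho/\sigma\in\mathbb N$. In $|y|\le\delta$, insert
$$\{(y,s):(y,t(s))\in\sigma\mathcal T\}.$$
Both poles correspond to symmetry planes of the tower. A smooth even function of $t$ is a smooth function of $t^2$, so this hypersurface is smooth at the poles.

First compute in the product metric $|dy|^2+g_\Gamma$. The principal curvatures are the two of $\sigma\mathcal T$, whose sum is zero, and $d-3$ copies of $\nu_t\varrho^{-1}\cot(t/\varrho)$. Here $\nu_t$ is the vertical component of the tower's normal.

Let $\bar t$ be the distance to the nearer pole. Symmetry and exponential decay give $|\nu_t|\lesssim\min\{1,\bar t/\sigma\}e^{-c|y|/\sigma}$. So the second fundamental form and mean curvature in the product metric satisfy
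$$|\mathrm{II}_0|\lesssim\sigma^{-1}e^{-c|y|/\sigma},\qquad|H_0|\lesssim(d-3)\frac{e^{-c|y|/\sigma}}{\sigma+\bar t}.$$
The two metrics differ by $O(|y|)$, with bounded first derivatives. Hence
$$|H|\lesssim1+|y||\mathrm{II}_0|+|H_0|\lesssim1+|H_0|.$$
The inserted piece has area $O(\delta)$, and its energy is at most
$$C\delta+C(d-3)\,\sigma\int_0^{\pi\varrho}(\sigma+t)^{d-3-p}\,dt.$$
The second term vanishes if $d=3$, and tends to zero with $\sigma$ if $p<d-1$.

**C. Joining.** Away from the junctions, replace a sheet of weight $k$ by $k$ parallel copies whose spacing tends to zero. On $\delta/2\le|y|\le\delta$, the copies and the corresponding wings are two ordered lists of graphs over the same sheet. All these graphs tend to zero in $C^2$.

Interpolate between the lists with a common cutoff. Convex combinations preserve strict order, so the result is a closed embedded hypersurface. Counting crossings modulo two shows that the bounded set it encloses differs from $E$ only near the original sheets. Let $\sigma$ and the spacings tend to zero, and then let $\delta\to0$. ■

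## References

W. K. Allard. On the first variation of a varifold. *Annals of Mathematics*, 95, 1972.

L. Ambrosio and S. Masnou. A direct variational approach to a problem arising in image reconstruction. *Interfaces and Free Boundaries*, 5, 2003.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

T. H. Colding and W. P. Minicozzi II. Height of minimal surfaces: Sharp thresholds. arXiv:2610.23629, 2026.

M. del Álamo, H. Li, and A. Munk. Frame-constrained total variation regularization for white noise regression. *Annals of Statistics*, 49, 2021.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

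A. J. Hu, A. Green, and R. J. Tibshirani. The Voronoigram: Minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514, 2022.

N. Kapouleas. Complete embedded minimal surfaces of finite total curvature. *Journal of Differential Geometry*, 47, 1997.

H. Karcher. Embedded minimal surfaces derived from Scherk's examples. *Manuscripta Mathematica*, 62, 1988.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

T. Lin, H. Xue, L. Wang, B. Huang, and H. Zha. Supervised learning via Euler's elastica models. *Journal of Machine Learning Research*, 16:3637–3686, 2015.

L. Mazet, M. M. Rodríguez, and M. Traizet. Saddle towers with infinitely many ends. *Indiana University Mathematics Journal*, 56, 2007. arXiv:math/0611731.

U. Menne. Second order rectifiability of integral varifolds of locally bounded first variation. *Journal of Geometric Analysis*, 23, 2013.

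OpenAI. Almost-everywhere regularity of stationary integral varifolds. Preprint, github.com/openai/math, 2026.

J. Pérez and M. Traizet. The classification of singly periodic minimal surfaces with genus zero and Scherk-type ends. *Transactions of the American Mathematical Society*, 359, 2007.

V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. arXiv:1605.08400, 2016.

D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Annales de l'Institut Henri Poincaré C*, 35, 2018.

L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. R. Varshney and A. S. Willsky. Classification using geometric level sets. *Journal of Machine Learning Research*, 11, 2010.
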